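# On-line Learning with Aggregated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite repeated games with imperfect monitoring in which the player is told, after each block of $m$ stages, only how many times each signal occurred. The game is known, and the opponent sees all past actions and signals. For every such game we find the limit, as $m$ grows, of the minimax average regret with respect to the Partial Observation Bayes Envelope (POBE), or to any polyhedral target, at all horizons between a fixed polynomial in $m$ and $e^{o(m)}$. The limit is the value of an explicit one-stage problem. We also classify the finite signalling structures. With worst-case rewards, the time needed to approach the POBE is polynomial in $m$, exponential in $m$, or infinite, and all three cases occur.

## 1 Introduction

A player who observes neither her rewards nor the actions of her opponent can still learn from the signals that a repeated game produces. Her natural target is the POBE: the reward she could secure against the least favorable mixed action that the signals cannot tell apart from the opponent's empirical play. The known strategies that attain this target in general games match each signal with the action that produced it. Signals, however, are often reported in bulk, as in an anonymized trial or a count of marked packets. We ask what can be guaranteed from such reports.

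Consider a doctor with two drugs and a diluted version of the first. A patient may respond to either drug, to both, or to neither. The table gives the probability of recovery.

| | Neither | Drug 1 only | Drug 2 only | Both |
|---|---|---|---|---|
| Treatment 1 | 0 | 1 | 0 | 1 |
| Treatment 2 | 0 | 0 | 1 | 1 |
| Treatment 3 | 0 | $\alpha$ | 0 | $\alpha$ |

After every $m$ patients the doctor learns how many recovered. Which patient arrives next may depend on all earlier treatments and recoveries. She wishes to do as well as the best single treatment would have done on the same patients. Treatment 3 is never better than treatment 1, yet it decides the problem.

- If $\alpha=0$, any fixed average regret is reached after $O(m^3)$ patients.
- If $0<\alpha<1$ and $m$ is large, the minimax average regret settles near $\sqrt2-1$ and stays there for exponentially many patients. It then tends to zero.
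- If $\alpha=1$ and $m$ is even, the minimax average regret never falls below $1/4$.

The case $m=1$ is well understood. The POBE was shown to be attainable in [1]. Mannor and Shimkin [2] gave an algorithm that plays in blocks and reads only the signal frequencies of each block. It attains the POBE when the opponent alone determines the signals, and they proposed a weaker envelope for the general case. A general algorithm appeared in [3]. Approachable convex sets were characterized in [4], and rates were determined in [5,6]. The general results of [3–6] all pair signals with actions, as does the treatment of delayed feedback in [7].

Anonymous feedback has been studied for bandits. Sublinear regret is possible against stochastic [8] and oblivious [9] opponents, while an adaptive opponent can force linear regret [10]. We know of no previous characterization for general games.

In this paper we determine when the shortfall in [2] is inherent in the use of signal frequencies. Theorem 1 gives the limiting regret of every finite game at subexponential horizons. Theorem 2 classifies signalling structures when the horizon is unrestricted. The main step is to show that an opponent who can steer the expected counts can imitate their entire distribution, up to an exponentially small error.

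Several ingredients are borrowed. The algorithm combines the fictitious rewards of [2] with exponential weights [11]. The opponent hides a random type, as in [12]. The recursion in Proposition 1 is a variant of the controlled invariant subspace algorithm [13], and the property it computes is analogous to the equal images property of [14].

## 2 The Model

The players P1 and P2 have finite action sets $\mathcal A$ and $\mathcal B$. When they play $a$ and $b$, P1 obtains an unobserved reward $r(a,b)\in[0,1]$, and a signal from a finite set $\mathcal S$ is drawn according to $P(s|a,b)$. Both $r$ and $P$ are known. For $q\in\mathbb R^{\mathcal B}$ and $p\in\Delta(\mathcal A)$ let
$$(H_aq)(s)=\sum_bP(s|a,b)q(b),\qquad H_p=\sum_ap(a)H_a,\qquad \mathcal N=\bigcap_a\ker H_a .$$
We write $u$ for the uniform distribution on $\mathcal B$ and $|\cdot|$ for the Euclidean norm. Constants $C$ depend only on the game and the target, and may change from line to line.

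Time is divided into blocks of $m$ stages, known to both players. P1 remembers her actions, and at the end of each block she receives its vector of signal counts. P2 sees all actions and signals as they occur. By Kuhn's theorem we may pass freely between behavior strategies and strategies with private random memory.

The POBE is
$$r^*(q)=\max_{p\in\Delta(\mathcal A)}\ \min_{q'\in\Delta(\mathcal B),\ q'-q\in\mathcal N}r(p,q').$$
The regret at time $t$ is $r^*(q_t)-\hat r_t$, where $q_t$ is the empirical distribution of P2's actions and $\hat r_t$ is the average reward. By the minimax theorem, $r^*(q)$ is the value of a linear minimization program with $q$ on the right-hand side. It is therefore a maximum of finitely many linear functions $f_j\cdot q$, and the regret has the form
$$R_t=\max_{1\le j\le k}\ \frac1t\sum_{t'=1}^tg_j(a_{t'},b_{t'}),\tag{1}$$
with $g_j(a,b)=f_j(b)-r(a,b)$.

In Section 3 the functions $g_j$ are arbitrary, scaled so that $|g_j|\le1$, and extended bilinearly. This also covers the ordinary regret and the approachability of polyhedra.

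**Definition 1.** *P1 can guarantee the level $\gamma$ if she has a strategy under which $\limsup_tR_t\le\gamma$ a.s., whatever the strategy of P2. The target is attainable if she can guarantee $0$. For $T$ a multiple of $m$, $\mathrm{Reg}(m,T)$ is the infimum over her strategies of the supremum over his strategies of $\mathbf E R_T$.*

Given the past, P2's play in the next block is a *block strategy* $\tau$. For a sequence $h$ of P1's actions within the block, let $y^\tau(h)$ be the expected count vector after P1 plays $h$. Let $q^\tau(h)$ be the distribution of P2's next action. Then
$$y^\tau(ha)=y^\tau(h)+H_aq^\tau(h).\tag{2}$$
Let $p^h$ be the probability of $h$ under independent draws from $p$. If P1 uses $p$ throughout the block, P2's expected empirical action is
$$\bar q^{\,\tau}_p=\frac1m\sum_{|h|<m}p^h\,q^\tau(h).$$

## 3 Subexponential Horizons

P2 can hide a change in his play by undoing its effect on the counts later in the block. He must be able to do so however P1 continues. This suggests the following definition. Let $V_0=\{\delta\in\mathbb R^{\mathcal B}:\sum_b\delta(b)=0\}$.

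**Definition 2.** *A subspace $V\subseteq V_0$ is steerable if $H_pV$ is the same subspace for all $p\in\Delta(\mathcal A)$.*

Define
$$W_i=\bigcap_{p\in\Delta(\mathcal A)}H_pV_i,\qquad V_{i+1}=\{\delta\in V_i:\ H_a\delta\in W_i\text{ for all }a\}.$$
Let $J<|\mathcal B|$ be the first index with $V_{J+1}=V_J$, and put $V^*=V_J$ and $W^*=W_J$.

**Proposition 1.** *$V^*$ is the largest steerable subspace, and $H_pV^*=W^*$ for every $p$.*

*Proof.* We have $H_pV^*\subseteq\sum_aH_aV^*\subseteq W^*\subseteq H_pV^*$. If $V\subseteq V_i$ is steerable, then $H_aV=H_pV\subseteq H_pV_i$ for all $a$ and $p$, so $V\subseteq V_{i+1}$. □

Let $K(p)=V^*\cap\ker H_p$. This subspace contains $\mathcal N$. Its dimension does not depend on $p$, so it varies continuously with $p$. For $\mu\in\Delta(\{1,\dots,k\})$ define
$$F(\mu,p)=\max\Big\{\sum_j\mu_jg_j(p,q_j):\ q_j\in\Delta(\mathcal B),\ q_j-q_1\in K(p)\text{ for all }j\Big\},$$
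$$\Gamma=\sup_\mu\ \inf_p\ F(\mu,p).$$

**Theorem 1.** *For every finite game and every regret of the form (1):*

*(a) $\mathrm{Reg}(m,T)\le\Gamma+C\,(m^{2J+1}/T)^{1/6}$ for all $m$ and $T$.*

*(b) For every $\epsilon>0$ there is $c>0$ such that $\mathrm{Reg}(m,T)\ge\Gamma-\epsilon$ for all large $m$ and all $T\le e^{cm}$.*

Thus $\mathrm{Reg}(m,T)\to\Gamma$ when $m\to\infty$ and $m^{2J+1}\ll T\le e^{o(m)}$. For slowly growing blocks we obtain an exact criterion for attainability.

**Corollary 1.** *Suppose that block $i$ has length $\lceil i^\beta\rceil$, where $\beta>0$ and $2\beta J<1$. Then $\Gamma$ is the smallest level that P1 can guarantee. In particular, the target is attainable if and only if $\Gamma\le0$.*

We prove part (a) in Section 3.1, and part (b) and the corollary in Section 3.2. The doctor's game is solved in Section 3.3.

### 3.1 What P1 can estimate

A function of $\tau$ is *$Y$-estimable* if P1 can use one block, with randomly chosen actions, to produce an estimate that is unbiased for every $\tau$ and bounded by $Y$ in absolute value. If each $\phi_i$ is $Y_i$-estimable, then $\sum_ic_i\phi_i$ is $(\sum_i|c_i|Y_i)$-estimable: choose $i$ with probability proportional to $|c_i|Y_i$, and rescale its estimate.

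**Lemma 1.** *If $\lambda\perp K(p)$, then $\lambda\cdot\bar q^{\,\tau}_p$ is $C|\lambda|m^J$-estimable, with $C$ independent of $p$.*

*Proof.* We first show that if $\lambda\perp V_i$, then $\lambda\cdot q^\tau(h)$ is $C|\lambda|m^i$-estimable for every $h$. For $i=0$ this quantity is a known constant.

Assume the claim for $i$, and let $\psi\perp H_{p'}V_i$ for some $p'$. Completing $h$ by independent draws from $p'$, and using (2), gives
$$\psi\cdot y^\tau(h)=\sum_{|hh'|=m}(p')^{h'}\,\psi\cdot y^\tau(hh')-\sum_{|hh'|<m}(p')^{h'}\,(H_{p'}^{\top}\psi)\cdot q^\tau(hh').$$
The first sum is $m|\psi|$-estimable from the counts. In the second sum $H_{p'}^\top\psi\perp V_i$, and the weights add up to at most $m$. Hence $\psi\cdot y^\tau(h)$ is $C|\psi|m^{i+1}$-estimable.

The space $W_i^\perp$ has a basis of such vectors $\psi$, so the same holds for all $\psi\perp W_i$. By (2), it then holds for $(H_a^\top\psi)\cdot q^\tau(h)$. Since $V_{i+1}^\perp=V_i^\perp+\sum_aH_a^\top W_i^\perp$, the induction is complete.

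Now let $\lambda\perp K(p)$. The maps $H_p:V^*\to W^*$ are onto, and by compactness they have uniformly bounded right inverses. Therefore $\lambda=\lambda'+H_p^\top\psi$, with $\lambda'\perp V^*$ and $|\lambda'|,|\psi|\le C|\lambda|$. The first part of the proof applies to $\lambda'$. For the other term, $\psi\cdot H_p\bar q^{\,\tau}_p=\frac1m\sum_{|h|=m}p^h\,\psi\cdot y^\tau(h)$. □

We next replace each unobserved $g_j$ by an estimable upper bound, a fictitious regret.

**Lemma 2.** *For all $\mu$, $p$ and $\epsilon\in(0,1]$ there are $\lambda_1,\dots,\lambda_k\perp K(p)$, with $|\lambda_j|\le C/\epsilon$, such that for every $b$,*
$$\lambda_j(b)\ge g_j(p,b)\quad\text{and}\quad\sum_j\mu_j\lambda_j(b)\le F(\mu,p)+\epsilon .$$
*The same holds with any subspace of $V_0$ in place of $K(p)$, here and in the definition of $F$.*

*Proof.* Let $L=6|\mathcal B|/\epsilon$. For $q\in\Delta(\mathcal B)$, the minimax theorem gives
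$$\max_{q'\in\Delta(\mathcal B)}\big[g_j(p,q')-L\,\mathrm{dist}(q-q',K(p))\big]=\min_{\varphi\perp K(p),\,|\varphi|\le L}\big[\varphi\cdot q+\max_b(g_j(p,b)-\varphi(b))\big].$$
Call this value $G_j(q)$. Comparing with $q'=q$ shows that a maximizer $q_j'$ satisfies $q_j'-q-e_j\in K(p)$ for some $e_j\in V_0$ with $|e_j|\le2/L$.

The vectors $q_j=(1-\epsilon/3)(q_j'-e_j)+(\epsilon/3)u$ are mixed actions, their differences lie in $K(p)$, and $\|q_j-q_j'\|_1\le\epsilon$. Thus $\sum_j\mu_jG_j(q)\le F(\mu,p)+\epsilon$ for all $q$.

By the minimax theorem again, one choice of $\varphi_1,\dots,\varphi_k$ achieves this bound for all $q$. Let $\lambda_j$ be $\varphi_j$ plus the constant $\max_b(g_j(p,b)-\varphi_j(b))$. Constant vectors are orthogonal to $V_0$, so $\lambda_j\perp K(p)$. □

The following strategy is run for $n$ blocks. Let $Y=Cm^J/\epsilon^2\ge1$ be the bound on $|\hat x_j|$ supplied by Lemmas 1 and 2.

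**Algorithm 1: A Strategy for Aggregated Signals**

1. Set $S_1=\dots=S_k=0$.
2. Let $\mu_j$ be proportional to $\exp\big(S_j\sqrt{2\ln k/n}\,/\,Y\big)$.
3. Choose $p$ with $F(\mu,p)\le\Gamma+\epsilon$, and $\lambda_1,\dots,\lambda_k$ as in Lemma 2. Set $\hat x=0\in\mathbb R^k$.
4. With probability $1-\epsilon$, play $p$ independently at every stage of the block.
5. Otherwise, draw $j$ uniformly and use the block to estimate $\lambda_j\cdot\bar q^{\,\tau}_p$. Let $\hat x_j$ be $k/\epsilon$ times the estimate.
6. Add $\hat x$ to $S$ and return to step 2.

*Proof of Theorem 1(a).* Let $n=T/m$, and let $\bar g_j$ be the average of $g_j$ over a block. Conditionally on everything before the block,
$$\mathbf E\hat x_j=\lambda_j\cdot\bar q^{\,\tau}_p,\qquad \mathbf E\bar g_j\le g_j(p,\bar q^{\,\tau}_p)+2\epsilon\le\mathbf E\hat x_j+2\epsilon,\qquad \mathbf E\,\mu\cdot\hat x\le\Gamma+2\epsilon .$$
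By the exponential weights bound [11, Theorem 2.2], the sum of $\hat x_j-\mu\cdot\hat x$ over the first $n'\le n$ blocks is at most $Y\sqrt{2n\ln k}$. Using superscripts for blocks, we get
$$\sum_{i\le n'}\bar g^{\,i}_j\le(\Gamma+4\epsilon)n'+Y\sqrt{2n\ln k}+M_j^{n'}.\tag{3}$$
Here $M_j$ is the martingale obtained by centering $\bar g_j-\hat x_j+\mu\cdot\hat x$. Its increments are bounded by $6Y$, so $\mathbf E\max_jM_j^n\le6kY\sqrt n$.

Therefore $\mathbf ER_T\le\Gamma+4\epsilon+Cm^J\epsilon^{-2}n^{-1/2}$. Take $\epsilon=(m^{2J}/n)^{1/6}$. If this exceeds $1$, the claim is trivial. □

*Remark 1.* Only expected counts were used. Part (a) therefore holds even if P1 sees just one uniformly sampled signal from each block. By part (b), the full count vector does not improve the limiting regret in this range of horizons.

### 3.2 What P2 can conceal

Suppose that P2 changes his play along $K(p)$. The expected counts are then unchanged, but their correlation with P1's actions changes, and so do their variance and higher moments. The next lemma removes all these traces at once.

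**Lemma 3.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $m$. Suppose that P1 uses the mixed action $p(h)$ after $h$. Let $q(h)$ and $q'(h)$ be mixed actions with all entries at least $\epsilon/|\mathcal B|$, such that $q'(h)-q(h)\in K(p(h))$. Then P2 has a block strategy such that:*

*(i) he plays $q'(h)$ at all but at most $\epsilon m$ fixed final stages;*

*(ii) the joint law of P1's actions and the count vector is within $e^{-cm}$, in total variation, of its law when he plays $q(h)$ throughout.*

*Proof.* See Appendix A.

*Proof of Theorem 1(b).* Fix a behavior strategy of P1, and $\mu$ with $\inf_pF(\mu,p)\ge\Gamma-\epsilon$. P2 can compute her mixed action $p_t$ at each stage. Choose maximizers for $F(\mu,p_t)$ and mix each of them with weight $\epsilon$ on $u$. This gives $q_{1,t},\dots,q_{k,t}$, which are functions of P1's observations. Put
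$$Z_j=\frac1T\sum_{t\le T}g_j(p_t,q_{j,t}).$$
On every history, $\sum_j\mu_jZ_j\ge\Gamma-3\epsilon$.

Let $\mathbf E_0$ refer to P2 always playing $q_{1,t}$. Let $\mathbf E_j$ refer to P2 applying Lemma 3 in each block, with $q=q_{1,t}$ and $q'=q_{j,t}$. Coupling block by block, the two laws of P1's observations differ by at most $Te^{-cm}$. Hence
$$\mathbf E_jR_T\ge\mathbf E_jZ_j-2\epsilon\ge\mathbf E_0Z_j-2\epsilon-2Te^{-cm}.$$
If P2 draws $j$ from $\mu$, then $\mathbf ER_T\ge\Gamma-5\epsilon-2Te^{-cm}$. The claim follows after renaming $\epsilon$ and halving $c$. □

*Proof of Corollary 1.* Restart Algorithm 1 on each epoch of blocks $2^l\le i<2^{l+1}$, with $\epsilon=1/l$. Weight each $\hat x$ by its block length divided by the largest length $m_l$ in the epoch, so that $Y=Cl^2m_l^J$.

Apply the weighted form of (3), Azuma's maximal inequality and the Borel–Cantelli lemma. Almost surely, for large $l$, the sum of $g_j$ over any initial part of the epoch exceeds $\Gamma+4/l$ per stage by at most $O(l^3m_l^{J+1}2^{l/2})$. The number of stages already played is of order $m_l2^l$. Since $\beta J<1/2$, the level $\Gamma$ is guaranteed.

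Conversely, choose a large $i_0$ with $\sum_{i\ge i_0}e^{-ci^\beta}\le\epsilon$. Let P2 play $u$ before block $i_0$, and as in the proof of part (b) afterwards. Then $\limsup_t\mathbf ER_t\ge\Gamma-7\epsilon$. By Fatou's lemma, $\mathbf E\limsup_tR_t\ge\Gamma-7\epsilon$. □

### 3.3 An Example

In the doctor's game the signal equals the realized recovery. Let $x_j$ be the probability that a patient responds to drug $j$. The POBE is $\max(x_1,x_2)$, so $k=2$ and $g_j=x_j-r$.

If $\alpha=0$, then $H_3V_0=0$. Hence $V^*=\mathcal N$ and $J=1$. The mixed actions $q_1,q_2$ in the definition of $F$ then share the same $x$, and $p=(\mu_1,\mu_2,0)$ gives $F=0$. The regret is $O((m^3/T)^{1/6})$. In effect, the doctor occasionally switches to the placebo at a random time, after which the count cannot be altered.

If $\alpha>0$, raising both $x_1$ and $x_2$ raises the recovery rate under every $p$. Thus $V_0$ is steerable and $J=0$. The only constraint on $q_1$ and $q_2$ is that they give the same recovery rate $y$ under $p$. For $p=(p_1,p_2,0)$ with $p_1\ge p_2>0$,
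$$F(\mu,p)=\max_{0\le y\le1}\Big[\sum_j\mu_j\min(1,y/p_j)-y\Big]=\max\Big\{p_1+\frac{\mu_1}{p_1}-2\mu_1,\ p_2\Big\}.$$
The last expression is also valid for $p_2=0$.

By symmetry we may assume $\mu_1\ge1/2$, and then $p_1=\sqrt{\mu_1}$ gives $F\le\sqrt2-1$. For $\mu_1=1/2$, every such $p$ gives $F\ge\sqrt2-1$. Treatment 3 does not help: replacing $p$ by the mixed action proportional to $(p_1+\alpha p_3,p_2,0)$ preserves $K(p)$ and does not lower the reward. Therefore $\Gamma=\sqrt2-1$.

Finally, let $\alpha=1$ and let $m$ be even. P2 draws $j\in\{1,2\}$ once. Odd-numbered patients respond to drug $j$ only. The next patient responds to neither drug if his predecessor recovered, and to both otherwise. Exactly $m/2$ patients recover in each block, so the doctor learns nothing about $j$. Treatment $j$ would cure an expected fraction $3/4$, and the regret is at least $1/4$ at every horizon.

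## 4 Arbitrary Horizons

We now return to the POBE and ask how long it takes to approach it under a given signalling structure $P$.

A *game over $P$* is a finite game in which P2's actions are mapped onto $\mathcal B$, and each action produces the signals of its image. Several actions may thus share their signals and differ in their rewards. In such a game the subspaces $\mathcal N$, $V_i$ and $K(p)$ are the preimages of those of $P$, and each block strategy induces one on $\mathcal B$.

**Definition 3.** *$P$ is identifying if the following holds for every $m$ and every fully mixed $p$. Whenever $\tau$ and $\tau'$ induce the same law of the count vector for every $h\in\mathcal A^m$, we have $\bar q^{\,\tau}_p-\bar q^{\,\tau'}_p\in\mathcal N$.*

The equality $K(p)=\mathcal N$ holds for all $p$ or for none, according to whether $\dim V^*=\dim W^*+\dim\mathcal N$. When it holds, $P$ is identifying by Lemma 1.

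**Theorem 2.** *Every finite signalling structure $P$ is in exactly one of the following cases, where regret is measured against the POBE.*

1. *$K(p)=\mathcal N$. Every game over $P$ has $\mathrm{Reg}(m,T)\le C(m^{2J+1}/T)^{1/6}$.*
2. *$K(p)\ne\mathcal N$ and $P$ is identifying. Every game over $P$ has $\mathrm{Reg}(m,T)\le C^mT^{-1/6}$. For some game over $P$ and some $c>0$, $\mathrm{Reg}(m,T)\ge c$ for all large $m$ and all $T\le e^{cm}$.*
3. *$P$ is not identifying. For some game over $P$ and some $c>0$, $\mathrm{Reg}(m,T)\ge c$ for all large $m$ and all $T$.*

Definition 3 concerns a linear system with exponentially many equations, and says nothing about its conditioning. The next lemma supplies the missing bound.

**Lemma 4.** *Suppose that $P$ is identifying and $W^*\ne0$. Then $\lambda\cdot\bar q^{\,\tau}_p$ is $C^m|\lambda|$-estimable for every $p$ and every $\lambda\perp\mathcal N$.*

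*Proof.* See Appendix B.

*Proof of Theorem 2.* We begin with the upper bounds. Define $F$ with $\mathcal N$ in place of $K(p)$. Its feasible set is then convex and independent of $p$, so the minimax theorem applies. Given feasible $q_1,\dots,q_k$, a maximizer $p$ in the definition of $r^*(q_1)$ satisfies
$$f_j\cdot q_j\le r^*(q_j)=r^*(q_1)\le r(p,q_j).$$
Hence $\inf_pF(\mu,p)\le0$ for every $\mu$.

In case 1 this says that $\Gamma\le0$, and Theorem 1 applies. In case 2 we have $V^*\ne\mathcal N$, so $W^*\neq0$. Run Algorithm 1 with $\mathcal N$ in place of $K(p)$, with the estimates of Lemma 4, and with $\epsilon=n^{-1/6}$. The bound follows from (3).

For the lower bounds we use one family of games. In cases 2 and 3, P1 has at least two actions, say $a^+$ and $a^-$. Fix a fully mixed $p^0$, a small $\eta>0$, and $\lambda\perp\mathcal N$ with $\lambda\cdot u=0$. P2's actions are pairs $(b,d)$ with $d\in\mathcal A\cup\{0\}$, and $d$ does not affect the signal. Up to an affine rescaling, the rewards are
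$$r(a,(b,0))=1_{\{a=a^+\}}\lambda(b),\qquad r(a,(b,d))=r(a,(b,0))+1_{\{a=d\}}-(1-\eta)p^0(d)\quad(d\in\mathcal A).$$
By his choice of $d$, P2 can lower the reward of $p$ by
$$\omega(p)=\max_{d\in\mathcal A}\big((1-\eta)p^0(d)-p(d)\big)^+ .$$

Let $p^\pm$ be obtained from $(1-\eta)p^0$ by adding mass $\eta$ at $a^\pm$. Since $\omega(p^\pm)=0$, the POBE is at least $p^\pm(a^+)\,\lambda\cdot q$. The regret therefore dominates (1) for the two functions $g_\pm=p^\pm(a^+)\lambda(b)-r$.

Suppose that type $\pm$ of P2 plays $u\pm\delta$, together with a $d$ that achieves $\omega(p)$. The average over the two types of their respective $g_\pm$ is
$$\omega(p)+\tfrac\eta2\,\lambda\cdot\delta .\tag{4}$$

In case 2, choose $\lambda$ not orthogonal to $K(p^0)$. By continuity there are $\eta,c_0>0$ such that every $p\ge(1-2\eta)p^0$ admits $\delta\in K(p)$ with $u\pm\delta\ge0$ and $\lambda\cdot\delta\ge c_0$. For every other $p$ we have $\omega(p)\ge\eta\min_ap^0(a)$, and we take $\delta=0$. By (4), $\Gamma>0$ for the pair $g_\pm$, and Theorem 1(b) applies.

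In case 3, let $m_0,p^0,\tau,\tau'$ violate Definition 3, and choose $\lambda$ with $\lambda\cdot(\bar q^{\,\tau}_{p^0}-\bar q^{\,\tau'}_{p^0})>0$. For a law $\pi$ on $\mathcal A^{m_0}$, with conditional mixed actions $p(h)$, put
$$\Omega(\pi)=\sum_{|h|<m_0}\pi(h)\,\omega(p(h)),\qquad\Lambda(\pi)=\sum_{|h|<m_0}\pi(h)\,\lambda\cdot(q^\tau(h)-q^{\tau'}(h)).$$
Both functions are continuous in $\pi$. If $\Omega(\pi)=0$, then $\pi$ is within $\eta m_0$ in total variation of independent play from $p^0$. For small $\eta$ this implies $\Lambda(\pi)>0$. By compactness, for small $\zeta>0$ the function $\Omega+\eta\zeta\Lambda/2$ has a positive minimum $c_0$.

Represent P2's strategies by the products of his choice probabilities along histories (the sequence form). Count laws and $q^\tau(h)$ are linear in this representation. Let $\tau^u$ be the strategy that always plays $u$. For $\zeta\le|\mathcal B|^{-m_0}$, both $\tau^u\pm\zeta(\tau-\tau')$ are strategies, and they have identical count laws.

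Type $\pm$ uses the corresponding strategy on consecutive runs of $m_0$ stages, and $u$ on the remainder of the block. He always chooses $d$ to achieve $\omega(p_t)$. P1's observations have the same law under both types. By (4), each run contributes at least $c_0$ on average, and the other stages contribute at least $0$. Hence $\mathrm{Reg}(m,T)\ge c_0/(2m_0)$ for all $m\ge m_0$, before rescaling. □

*Remark 2.* Case 1 contains the games in which P2 alone determines the signals, where $V^*=V_0$, and those in which the signal reveals P1's action.

The doctor's game is in case 1 for $\alpha=0$ and in case 3 for $\alpha=1$. For $0<\alpha<1$, let $y(h)$ be the expected number of recoveries after $h$. By (2),
$$y(h)=\frac{y(h3)-\alpha\,y(h1)}{1-\alpha}.$$
The final counts therefore determine every $y(h)$, and with it every $H_aq^\tau(h)$. The game is in case 2, as claimed in the introduction.

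Three questions remain open. We have not determined the best powers of $m$ and $T$ in Theorem 1(a). In case 3 we have no formula for the long-run regret of each individual game. Finally, our lower bounds let P2 see the signals, and P1 may do better when random signals are hidden from him.

## A Proof of Lemma 3

If $W^*=0$, then $q$ and $q'$ produce the same signals and there is nothing to prove. Otherwise, choose a basis $w_1,\dots,w_d$ of $W^*$ with $\|w_i\|_1=2$. The positive and negative parts of $w_i$ are probability vectors, which we call $\nu_i^+$ and $\nu_i^-$. For $\delta\in V^*$, let $\theta_a(\delta)\in\mathbb R^d$ be the coordinates of $H_a\delta$ in this basis.

Let $\mathcal S^*$ be the union of the supports of the $w_i$. Since $H_aV^*=W^*$, every signal in $\mathcal S^*$ is possible under every action $a$. Call a mixed action *interior* if its entries are at least $\epsilon/|\mathcal B|$. There is $\kappa\in(0,1/2]$ such that $H_aq\ge\kappa$ on $\mathcal S^*$, for all $a$ and all interior $q$.

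Fix $0<\eta\le\epsilon/|\mathcal B|$ such that $\|\delta\|_1\le\eta$ implies $\|\theta_a(\delta)\|_1\le\kappa$ for all $a$. Call such vectors $\delta\in V^*$ *small*.

The proof first records the effect of a small change as an integer debt. It then shows that the debt can be repaid exactly. A large change is finally written as a sum of small ones, whose debts are repaid in reverse order.

**Step 1: the debt.** Given $a$, an interior $q$ and a small $\delta$, let $\theta=\theta_a(\delta)$. Draw $X=\mathrm{sign}(\theta_i)e_i$ with probability $|\theta_i|$, where $e_i$ is the $i$th unit vector, and $X=0$ with the remaining probability. Thus $\mathbf EX=\theta$. Then draw a *real* signal and a *reference* signal with the following laws.

| | real | reference |
|---|---|---|
| $X=e_i$ | $\nu_i^+$ | $\nu_i^-$ |
| $X=-e_i$ | $\nu_i^-$ | $\nu_i^+$ |
| $X=0$ | $\nu^0$ | $\nu^0$ |

Here $\nu^0$ is proportional to $H_aq-\sum_i|\theta_i|\nu_i^{-\mathrm{sign}(\theta_i)}$, which is nonnegative because $\|\theta\|_1\le\kappa$. The reference signal has law $H_aq$, and the real signal has law $H_a(q+\delta)$.

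Repeat this over several stages. Let P1's mixed action and $q$ depend only on her past actions. Let $\delta$ depend on her past actions and on the past values of $X$. The *debt* is $D_t=X_1+\dots+X_t\in\mathbb Z^d$.

Given all the actions and all the $X_t$, the real signals are independent, and so are the reference signals. If the final debt is zero, the two lists of signal laws are permutations of each other. The two count vectors then have the same conditional law. Consequently,
$$\text{the laws of (actions, real counts) and (actions, reference counts) differ by at most }\mathbf P(D_{\rm final}\ne0).\tag{5}$$

**Step 2: repayment.** For a unit vector $x\in\mathbb R^d$, the minimax theorem gives
$$\min_{\delta\text{ small}}\ \max_a\ x\cdot\theta_a(\delta)=\max_p\ \min_{\delta\text{ small}}\ x\cdot\sum_ap(a)\theta_a(\delta).$$
The inner minimum on the right is negative, because $H_pV^*=W^*$. It is continuous in $(x,p)$, so it is at most $-c_1$ for some $c_1\in(0,1)$.

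For each debt $D\ne0$ we can therefore choose a small $\delta_D$ with $D\cdot\theta_a(\delta_D)\le-c_1|D|$ for every $a$. Put $\delta_0=0$. Suppose that $\delta_D$ is used whenever the debt is $D$. We claim that there are $c_2,M>0$ such that
$$\mathbf P(D_{t+\ell}\ne0\mid D_t)\le(1-c_2)^\ell\big(e^{c_1|D_t|/2}+M\big),\tag{6}$$
whatever P1 does.

To prove this, let $\xi=c_1/(2d)$ and
$$U(D)=e^{c_1|D|/2}+M\big(1-\xi^{\|D\|_1}\big).$$
Fix $D\ne0$ and an action $a$. We have $|D+X|\le|D|+D\cdot X/|D|+1/(2|D|)$. By Hoeffding's lemma, when $|D|\ge2/c_1$ the first term of $U$ shrinks in expectation by a factor of at most $e^{-c_1^2/4}$.

Next, some coordinate satisfies $D_i\theta_i\le-c_1|D|/d$. So $\|D\|_1$ falls by one with probability at least $2\xi$, and it never rises by more than one. The expected change in the second term of $U$ is thus at most $-M(1-\xi)\xi^{\|D\|_1}$.

Only finitely many $D$ have $0<|D|<2/c_1$. Choose $M$ so large that the expected change in $U$ is at most $-1$ at these points. Then, for some $c_2>0$, $\mathbf EU(D+X)\le(1-c_2)U(D)$ for all $D\ne0$. Since $U\ge1$ and zero is absorbing, (6) follows.

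**Step 3: one small change.** Put
$$L=\lceil2/\eta\rceil,\qquad\delta(h)=\frac{q'(h)-q(h)}L,\qquad q^i(h)=q(h)+i\delta(h),\qquad\ell=\lfloor\epsilon m/L\rfloor,\qquad m_i=m-i\ell,$$
for $0\le i\le L$. Every $\delta(h)$ is small and every $q^i(h)$ is interior. Let $\Phi_i$ be the joint law of P1's actions and the count vector at stage $m_i$, when P2 plays $q^i(h)$ from the start of the block.

Fix $i\ge1$, and run the construction of Step 1 for $m_{i-1}$ stages with base $q^{i-1}(h)$. Use the change $\delta(h)$ up to stage $m_i$, and $\delta_D$ in the remaining $\ell$ stages. The actions and reference counts at the end have law $\Phi_{i-1}$. The actions and real counts at stage $m_i$ have law $\Phi_i$.

Since $H_{p(h)}\delta(h)=0$, the debt is a martingale up to stage $m_i$. Azuma's inequality gives
$$\mathbf P(|D_{m_i}|>\zeta m)\le2d\,e^{-\zeta^2m/(2d)}.$$
Take $\zeta=c_2\epsilon/(c_1L)$ and apply (6). For large $m$, the final debt is nonzero with probability at most $e^{-c_3m}$, where $c_3>0$ depends only on $P$ and $\epsilon$.

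P2 can carry out the last $\ell$ stages knowing only P1's actions and the counts at stage $m_i$. He draws $D_{m_i}$ from its conditional law given these data in the construction above, taking $0$ if the data have probability zero. At each later stage he plays $q^{i-1}(h)+\delta_D$, observes $a_t$ and the signal, and draws $X_t$ from its conditional law.

P1's mixed actions within the block depend only on her own past actions. This procedure therefore defines a Markov kernel from (actions, counts) at stage $m_i$ to (actions, counts) at stage $m_{i-1}$. By (5), the kernel maps $\Phi_i$ to within $e^{-c_3m}$ of $\Phi_{i-1}$.

**Step 4: the whole change.** P2 plays $q^L(h)=q'(h)$ for the first $m_L\ge(1-\epsilon)m$ stages, which produces $\Phi_L$. He then applies the kernels of Step 3 for $i=L,L-1,\dots,1$. Markov kernels do not increase total variation distance, so the final law is within $Le^{-c_3m}$ of $\Phi_0$. Take $c=c_3/2$. □

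## B Proof of Lemma 4

Discard signals that never occur. Since $W^*\ne0$, some signal $s_0$ is possible under every action of P1.

Let $\mathcal R$ be the ring of real polynomials in variables $z_s$, $s\in\mathcal S$. For $x\in\mathcal R^{\mathcal B}$ put $\Theta_ax=\sum_{b,s}P(s|a,b)\,z_s\,x_b$. An *$n$-flow* is a family $w(h)\in\mathcal R^{\mathcal B}$, $|h|<n$, such that
$$\sum_bw_b(ha)=\Theta_aw(h)\qquad\text{for }|ha|<n .$$
Its *source* is $\sum_bw_b(\emptyset)$, and its *outputs* are the polynomials $\Theta_aw(h)$ with $|h|=n-1$. It is *silent* if all its outputs vanish. Let $E_p(w)=\sum_hp^hw(h)|_{z=1}\in\mathbb R^{\mathcal B}$.

The terms of degree $|h|+d$ in the $w(h)$ form a flow, the *component of offset $d$*. The components of a silent flow are silent.

A block strategy $\tau$ defines an $m$-flow $w^\tau$. The coefficient of $z^N$ in $w_b^\tau(h)$ is the probability that, after $h$, the count vector is $N$ and P2 plays $b$. The outputs are the generating functions of the final counts, and $E_p(w^\tau)=m\bar q^{\,\tau}_p$.

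Conversely, a flow of offset $0$ with source $1$ and nonnegative coefficients comes from a strategy. That strategy chooses $b$ with probability proportional to the corresponding coefficient.

**Step 1: a silent $n$-flow with source $0$ has $E_p(w)\in\mathcal N$.** We may assume that $w$ has a single offset $d$ and, by continuity, that $p$ is fully mixed. Let $h^0$ contain each action $|d|+n$ times. Put
$$\tilde w(h^0h)=z_{s_0}^{|h^0|-d}\,w(h),$$
and $\tilde w=0$ on sequences that do not extend $h^0$. This is a silent flow of offset $0$ and source $0$.

Each monomial of $\tilde w$ contains at most $|d|+n$ signals other than $s_0$. These can be produced during $h^0$, while all other stages produce $s_0$. The monomial therefore has a positive coefficient in the corresponding entry of the flow $w^u$ of uniform play.

For small $\zeta>0$, $w^u+\zeta\tilde w$ is thus the flow of a strategy, and it has the same count laws as uniform play. Since $P$ is identifying, $p^{h^0}E_p(w)=E_p(\tilde w)\in\mathcal N$.

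**Step 2: bounded division.** For $\rho\in[1,\infty)^{\mathcal S}$ let $\|\sum_Nc_Nz^N\|=\sum_N|c_N|\rho^N$, summed over entries for vectors and flows. This norm is submultiplicative. We claim that, given finitely many matrices over $\mathcal R$, there are $\rho$ and $C$ such that each $y$ in the image of one of them has a preimage of norm at most $C\|y\|$.

This is the usual estimate behind analytic division theorems. Order terms first by position and then lexicographically. Each image has a finite Gröbner basis, and division by that basis reduces every element of the image to zero [15, Chapter 15]. Choose $\rho_1\gg\rho_2\gg\cdots\gg1$, and then weights for the positions, so that the leading term of every basis element has at least twice the total norm of its other terms. The position weights change the norm only by a bounded factor.

A division step that cancels a term of norm $x$ now lowers the norm of the remainder by at least $x/2$. The cancelled terms therefore have total norm at most $2\|y\|$. This bounds the quotients, and the claim follows by fixing a preimage of each basis element.

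**Step 3: an $n$-flow whose outputs have total norm $\gamma$ is within $C^n\gamma$ of a silent flow.** Since $\mathcal R$ is Noetherian, the silent $n$-flows form a finitely generated module. Their sources form an ideal $I_n$, and we put $I_0=0$. A silent flow can be extended by zeros, so the ideals increase. They are therefore constant from some index $n_0$ on.

For $0\le i\le n_0$, consider the map
$$(x,(e^a)_a)\longmapsto\big(\Theta_ax-\mathrm{source}(e^a)\big)_a,\tag{7}$$
where $x\in\mathcal R^{\mathcal B}$ and the $e^a$ are silent $i$-flows, written in terms of fixed generators. For $i=0$ the $e^a$ are absent. Choose the norm by applying Step 2 to these finitely many maps.

We argue by induction on $n$. Let $w^a$ be the $(n-1)$-flow that follows the first action $a$. By induction there are silent flows $v^a$ with $\sum_a\|w^a-v^a\|\le C^{n-1}\gamma$. Put
$$y_a=\Theta_aw(\emptyset)-\mathrm{source}(v^a),$$
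so that $\|y\|\le C^{n-1}\gamma$. For $n=1$, let $y$ be the vector of outputs.

The vector $y$ lies in the image of (7) for $i=\min(n-1,n_0)$. It has a preimage $(x,(e^a)_a)$ of norm at most $C'\|y\|$, with $C'$ independent of $n$. The family with first entry $w(\emptyset)-x$ and continuations $v^a-e^a$ is a silent $n$-flow. Its distance from $w$ is at most $(1+C')C^{n-1}\gamma$, so $C=1+C'$ works.

**Step 4: the estimate.** Let $O(\tau)$ be the vector of probabilities $\mathbf P^\tau(N\mid h)$, indexed by $h\in\mathcal A^m$ and count vectors $N$. The outputs of $w^\tau-w^{\tau'}$ have norm at most $(\max_s\rho_s)^m\|O(\tau)-O(\tau')\|_1$. By Step 3, some silent flow $v$ is within $C^m\|O(\tau)-O(\tau')\|_1$ of $w^\tau-w^{\tau'}$.

Replace $v$ by its component of offset $0$, which does not increase the distance. Its source is now a constant. At $z=1$ the source of a flow equals each of its outputs, so this constant is $0$. By Step 1, $E_p(v)\in\mathcal N$. Since $\rho\ge1$, it follows that for $\lambda\perp\mathcal N$,
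$$|\lambda\cdot\bar q^{\,\tau}_p-\lambda\cdot\bar q^{\,\tau'}_p|\le C^m|\lambda|\,\|O(\tau)-O(\tau')\|_1 .$$

Both $\bar q^{\,\tau}_p$ and $O(\tau)$ are linear in $w^\tau$, which ranges over a convex set. By the Hahn–Banach theorem,
$$\lambda\cdot\bar q^{\,\tau}_p=c_0+\varphi\cdot O(\tau),\qquad\|\varphi\|_\infty\le C^m|\lambda| .$$
Evaluating at any $\tau$ gives $|c_0|\le(1+|\mathcal A|^mC^m)|\lambda|$. P1 plays a uniformly drawn $h\in\mathcal A^m$, observes $N$, and returns $c_0+|\mathcal A|^m\varphi(h,N)$. This estimate is unbiased and, after enlarging $C$, bounded by $C^m|\lambda|$. □
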